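# Sharp limits of the springback penalty for signal recovery from Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The springback penalty $\|x\|_1-\frac{\alpha}{2}\|x\|_2^2$ was introduced by An, Wu, and Yuan for recovering a sparse signal $\bar x$ from few measurements. We determine how many noise-free Gaussian measurements it can save over basis pursuit. Below one ninth of the basis pursuit threshold, with high probability, no $\alpha$ makes $\bar x$ a local minimizer whose penalty is at most that of the basis pursuit solution. This bound is non-asymptotic and holds for every signal with at least two nonzero entries. The constant $1/9$ is attained as the sparsity ratio tends to zero. In that limit we also analyze the difference-of-convex algorithm started at the origin. If $\alpha\|\bar x\|_\infty\le c\le1$, its best possible saving factor is exactly $1+2c$, however many iterations are allowed. Uniformly distributed amplitudes attain the factor $3$. For each limiting amplitude distribution in this range with no mass at zero, we find the exact threshold for recovery in boundedly many iterations. Examples show that the factor $3$ can be slightly exceeded when $\alpha\|\bar x\|_\infty>1$, and that the saving of the minimax concave penalty is unbounded.

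**Keywords.** signal recovery, springback penalty, lower bound, phase transition, difference-of-convex algorithm

## 1 Introduction

A basic task in signal recovery is to reconstruct a vector $\bar x\in\mathbb R^n$ with $s$ nonzero entries from $b=A\bar x$, where $A\in\mathbb R^{m\times n}$ and $m<n$. Basis pursuit (BP) minimizes $\|x\|_1$ over $\Omega:=\{x:Ax=b\}$. For Gaussian $A$, it passes from failure to success near a number $m_{\rm BP}$ of measurements that depends only on $s$ and $n$. This number is about $2s\log(n/s)$ for very sparse signals [1, 7]. Non-convex penalties are used in the hope of succeeding with fewer measurements.

An, Wu, and Yuan [3] proposed the weakly convex *springback penalty*
$$\mathcal R_\alpha(x):=\|x\|_1-\frac\alpha2\|x\|_2^2,\qquad\alpha>0,$$
together with a difference-of-convex algorithm (DCA). Without noise, and with the initial point used in their experiments, the DCA-springback reads
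$$x^0=0,\qquad x^{k+1}\in\arg\min_{x\in\Omega}\ \big\{\|x\|_1-\alpha\langle x^k,x\rangle\big\}.\tag{1.1}$$
Their recovery theory assumes the same restricted isometry condition as for BP, while their experiments show recovery where BP fails. This leaves open how large the advantage can be.

Several related results are known for other penalties. Chen and Gu [5] showed that a class of weakly convex penalties has the same null space constant as the $\ell_1$ norm, so gains should be sought for individual signals. Yin and Xin [14] proved that the DCA for increasing concave penalties inherits support-wise recovery from BP. Khajehnejad et al. [9] proved that a two-step reweighted method strictly improves the BP threshold for Gaussian amplitudes, with a certified relative gain of $5\times10^{-4}$ in their example. Precise thresholds have been obtained for message passing through state evolution [6, 11]. For the minimax concave penalty (MCP) [15], they have also been predicted by the replica method [10]. We know of no earlier lower bound or exact threshold for the springback penalty.

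Our starting point is the identity
$$\|\operatorname{sgn}(\bar x)-\alpha\bar x\|_2^2+2\alpha\mathcal R_\alpha(\bar x)=s.\tag{1.2}$$
When measurements are few, local optimality of $\bar x$ requires the first term to be small. The second term must also be small, or the penalty prefers the BP solution to $\bar x$. The identity limits how small both can be.

We call $\bar x$ *admissible* when it meets both requirements (Definition 2.1), and we call $m_{\rm BP}/m$ the *saving factor*. Table 1 lists the suprema of this factor over all signals, for Gaussian $A$, as $s\to\infty$ and $s/n\to0$. The upper bounds in the middle column hold at every sparsity ratio.

**Table 1.** Best possible saving factors.

| Restriction on $\alpha$ | $\bar x$ is admissible | the iteration (1.1) recovers $\bar x$ |
|---|---|---|
| none | $9$ | between $91/30$ and $9$ |
| $\alpha\lVert\bar x\rVert_2\le a\sqrt s$, with $a\le4/3$ | $(\sqrt{1+a^2}+a)^2$ | the same, if $a\le1/\sqrt3$ |
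| $\alpha\lVert\bar x\rVert_\infty\le c\le1$ | not studied | $1+2c$ |

Section 2 collects preliminaries. Section 3 proves the lower bound for the springback-penalized model, and Section 4 shows that it is sharp. Section 5 treats the DCA-springback. Section 6 gives extremal examples and a comparison with the MCP, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

The entries of $A$ are independent standard Gaussian variables. The signal $\bar x$ is fixed, its support is $S$, and $2\le s=|S|<n$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $A_S$ is the submatrix with columns in $S$. We write $z_\pm=\max\{\pm z,0\}$. "With high probability" means with probability tending to one.

### 2.2 A glance at conic geometry

Let $K\subseteq\mathbb R^n$ be a closed convex cone with polar $K^\circ$. Its *statistical dimension* is $\delta(K):=\mathbb E\operatorname{dist}^2(g,K^\circ)$, where $g$ is a standard Gaussian vector. It is monotone, invariant under isometric embeddings, and additive over orthogonal sums. It equals the dimension when $K$ is a subspace, and $\delta(K)+\delta(K^\circ)=n$; see [1].

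By [1, Theorem 7.1], a uniformly random subspace of codimension at least $\delta(K)+\lambda$ meets $K$ nontrivially with probability at most
$$4\exp\Big(-\frac{\lambda^2/8}{\min\{\delta(K),\delta(K^\circ)\}+\lambda}\Big).$$
If the codimension is at most $\delta(K)-\lambda$, the same quantity bounds the probability of a trivial intersection. The first statement, applied to $K^\circ$ with $\lambda=\epsilon\delta(K)$ and $0<\epsilon<1$, gives
$$m\le(1-\epsilon)\delta(K)\quad\Longrightarrow\quad\mathbb P\{\operatorname{range}(A^{\rm T})\cap K^\circ\ne\{0\}\}\le4e^{-\epsilon^2\delta(K)/16}.\tag{2.1}$$
The phase transition of BP is located at
$$m_{\rm BP}:=\delta\big(\{v:\langle\operatorname{sgn}(\bar x),v\rangle+\|v_{S^c}\|_1\le0\}\big).$$

### 2.3 The meaning of recovery

The penalty $\mathcal R_\alpha$ tends to $-\infty$ along every line in $\Omega$. Hence it has no global minimizer on $\Omega$, and the minimizer in the recovery theorems of [3] must be understood locally or algorithmically.

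Each subproblem in (1.1) is a linear program. We allow any basic solution, that is, any solution whose support indexes linearly independent columns. A run ends if a subproblem has no solution. We say that the DCA-springback *recovers* $\bar x$ if $x^k=\bar x$ for all large $k$. There are finitely many basic solutions, so this is equivalent to $x^k\to\bar x$. Note that $x^1$ is a BP solution.

**Definition 2.1.** The signal $\bar x$ is *admissible* for $\alpha$ if

- (A1) $A_S$ is injective and $\bar x$ minimizes $\|x\|_1-\alpha\langle\bar x,x\rangle$ over $\Omega$;
- (A2) $\mathcal R_\alpha(\bar x)\le\mathcal R_\alpha(x^{\rm BP})$ for some BP solution $x^{\rm BP}$.

**Proposition 2.1.** *For $k\ge1$, we have $\mathcal R_\alpha\le\mathcal R_\alpha(x^k)$ on the segment $[x^k,x^{k+1}]$. If the DCA-springback recovers $\bar x$, then $\bar x$ is admissible. If $\bar x$ is a local minimizer of $\mathcal R_\alpha$ on $\Omega$, then (A1) holds.*

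*Proof.* The function $\mathcal R_\alpha(x)+\frac\alpha2\|x-x^k\|_2^2$ differs from the objective in (1.1) by a constant. It is therefore convex and at most $\mathcal R_\alpha(x^k)$ at both ends of the segment. This proves the first assertion, and the second follows.

At a local minimizer, all directional derivatives along $\ker A$ are nonnegative. They coincide with those of the convex function in (A1), so $\bar x$ minimizes that function. Finally, $\mathcal R_\alpha$ is strictly concave near $\bar x$ along every nonzero direction supported on $S$, so no such direction lies in $\ker A$. $\square$

In particular, $\bar x$ is admissible whenever it minimizes $\mathcal R_\alpha$ over a subset of $\Omega$ that contains a BP solution and a relative neighborhood of $\bar x$.

## 3 A lower bound for the springback-penalized model

In this section, we turn the two terms of (1.2) into two cones and show that one of them is always large.

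### 3.1 A family of cones

For $\gamma>0$, let
$$C_\gamma:=\{(\tau,z)\in\mathbb R\times\mathbb R^{n-s}:\|z\|_1\le\gamma\tau\},\qquad\Delta(\gamma):=\delta(C_\gamma).$$
The cone defining $m_{\rm BP}$ is isometric to $\mathbb R^{s-1}\times C_{\sqrt s}$, so $m_{\rm BP}=s-1+\Delta(\sqrt s)$. The next inequality is an instance of the condition number bounds in [2]. We include a short proof.

**Lemma 3.1.** *For all $r,\gamma>0$, we have $\Delta(r\gamma)\ge\min\{r^2,1\}\Delta(\gamma)$.*

*Proof.* By monotonicity we may assume $r<1$. We have $C_\gamma^\circ=\{(\sigma,q):\sigma\le-\gamma\|q\|_\infty\}$. The map $(\sigma,q)\mapsto(\sigma/r,q)$ has norm $1/r$ and sends $C_{r\gamma}^\circ$ onto $C_\gamma^\circ$. Thus, for a standard Gaussian vector $(g_0,g)$,
$$\Delta(r\gamma)\ge r^2\,\mathbb E\operatorname{dist}^2\big((g_0/r,g),C_\gamma^\circ\big).$$
The variable $g_0/r$ is distributed as $g_0$ plus an independent centered Gaussian variable. The squared distance to a convex set is convex, so Jensen's inequality completes the proof. $\square$

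### 3.2 The necessary number of measurements

Define
$$\kappa(a):=\max\Big\{\big(\sqrt{1+a^2}-a\big)^2,\ \frac19\Big\},\qquad\kappa(\infty):=\frac19.$$
This function is nonincreasing, and it equals $1/9$ exactly when $a\ge4/3$.

**Theorem 3.1 (lower bound for all signals).** *Let $a\in(0,\infty]$ and $0<\epsilon<1$. If*
$$m\le(1-\epsilon)\,\kappa(a)\,(m_{\rm BP}-1),$$
*then the probability that $\bar x$ is admissible for some $\alpha>0$ with $\alpha\|\bar x\|_2\le a\sqrt s$ is at most $8\exp(-\epsilon^2(m_{\rm BP}-1)/144)$.*

*Proof.* Write $\kappa=\kappa(a)$, $\Delta=\Delta(\sqrt s)$, and $M=m_{\rm BP}-1=s-2+\Delta$. Let $I$ be the interval of allowed parameters. For $\alpha\in I$, put
$$y_\alpha=\operatorname{sgn}(\bar x)-\alpha\bar x,\qquad a_\alpha=\frac{\alpha\|\bar x\|_2}{\sqrt s},\qquad\rho_1=\frac{\|y_\alpha\|_2}{\sqrt s},\qquad\rho_2=\frac{\mathcal R_\alpha(\bar x)}{\sqrt s\,\|\bar x\|_2}.$$
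Then $\rho_2\le1$, and (1.2) becomes $\rho_1^2+2a_\alpha\rho_2=1$. Set
$$d_1(\alpha)=s-2+\min\{\rho_1^2,1\}\Delta,\qquad d_2(\alpha)=(\rho_2)_+^2\Delta.$$
We first claim that
$$\max\{d_1(\alpha),d_2(\alpha)\}\ge\kappa M\qquad\text{for all }\alpha\in I.\tag{3.1}$$
If $\rho_1\ge1$, then $d_1=M$. If $a_\alpha\ge4/3$, then $\kappa=1/9$ and $\rho_1\ge a_\alpha-1\ge1/3$, so $d_1\ge\kappa M$.

In the remaining case, $\rho_2>0$. Let $r=\sqrt{1+a_\alpha^2}-a_\alpha$ and $\beta=a_\alpha/r$. Then $r^2\ge\kappa$ and $(1+2\beta)r^2=1$. From $2a_\alpha\rho_2\le\beta(\rho_2^2+r^2)$ we obtain $\rho_1^2+\beta\rho_2^2\ge(1+\beta)r^2$. Since $(1+\beta)r^2\le1$,
$$d_1+\beta d_2\ge s-2+(1+\beta)r^2\Delta\ge(1+\beta)r^2M.$$
This proves (3.1).

Let $I_2=\{\alpha\in I:d_2(\alpha)\ge\kappa M\}$ and $I_1=I\setminus I_2$. As $d_2$ is nonincreasing, $I_1$ is an interval. We exclude each of these sets with a single cone. Below, $z$ ranges over vectors supported on $S^c$.

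Suppose that $I_2\neq\emptyset$, and put $\rho_*=\sqrt{\kappa M/\Delta}$. Then $\rho_*\le\rho_2\le1$ on $I_2$. By Lemma 3.1, the cone
$$K_2=\Big\{-\tau\frac{\bar x}{\|\bar x\|_2}+z:\ \|z\|_1\le\tau\rho_*\sqrt s\Big\}$$
has $\delta(K_2)\ge\kappa M$. Linear programming duality gives $q\in\operatorname{range}(A^{\rm T})$ with $\|q\|_\infty\le1$ and $\langle q,\bar x\rangle=\|x^{\rm BP}\|_1$. If (A2) holds for some $\alpha\in I_2$, then
$$\langle q,\bar x\rangle\ge\mathcal R_\alpha(\bar x)\ge\rho_*\sqrt s\,\|\bar x\|_2 .$$
Hence $q$ is a nonzero element of $K_2^\circ$.

Suppose that $I_1\ne\emptyset$. Let $y$ be the point of least norm in the closure of the convex set $\{y_\alpha:\alpha\in I_1\}$. Then $\langle y_\alpha,y\rangle\ge\|y\|_2^2$ on $I_1$. By (3.1) and continuity,
$$s-2+\min\{\|y\|_2^2/s,1\}\Delta\ge\kappa M.$$
If $y=0$, this gives $m<s$, and (A1) fails. Otherwise, let $V$ be the space of vectors supported on $S$ and orthogonal to both $\bar x$ and $\operatorname{sgn}(\bar x)$. Since $\dim V\ge s-2$, Lemma 3.1 shows that
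$$K_1=V\oplus\Big\{-\tau\frac y{\|y\|_2}+z:\ \|z\|_1\le\tau\|y\|_2\Big\}$$
has $\delta(K_1)\ge\kappa M$. If (A1) holds for some $\alpha\in I_1$, its optimality condition gives $q\in\operatorname{range}(A^{\rm T})$ with $q_S=y_\alpha$ and $\|q_{S^c}\|_\infty\le1$. This is a nonzero element of $K_1^\circ$.

The theorem follows by applying (2.1) to both cones and using $\kappa\ge1/9$. $\square$

### 3.3 On the lower bound

The theorem is uniform in $\alpha$. It therefore covers the data-dependent rule in [3, Section 6.2], and even rules that know $\bar x$. It also constrains robust recovery, since an error bound that vanishes with the noise implies exact recovery without noise.

When the minimizer is $\bar x$, the condition on $\alpha$ in [3, Theorem 3.1] implies $\alpha\|\bar x\|_2\le\frac{\sqrt3-1}2\sqrt s$. In that range, the saving factor is asymptotically at most $1/\kappa\big(\frac{\sqrt3-1}{2}\big)\approx2.05$.

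## 4 Springback-penalized model for very sparse signals

We now show that $\kappa(a)$ cannot be increased for any $a$. We say that a sequence of problems has *rate* $\rho\in(0,\infty)$ if
$$s\to\infty,\qquad L:=\log(n/s)\to\infty,\qquad\frac m{2sL}\to\rho^2.$$
It has *profile* $\mu$ on $(0,c]$ if $\alpha\|\bar x\|_\infty\le c$ and the empirical law of $(\alpha|\bar x_i|)_{i\in S}$ converges weakly to the probability measure $\mu$ on $(0,c]$. Throughout, $U$ is a random variable with law $\mu$.

### 4.1 The null space

The following lemma combines a standard Gaussian width estimate [4] with the $\ell_1$ quotient property of Gaussian matrices [13]. We prove it because we need the two constants to agree.

**Lemma 4.1.** *For a sequence with rate $\rho$, there are numbers $\eta\to0$ such that, with high probability:*

- *(N1) every $v\in\ker A$ satisfies $\|v_{S^c}\|_1\ge(1-\eta)\rho\sqrt s\,\|v\|_2$;*
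- *(N2) every $w$ supported on $S$ has an extension $v\in\ker A$ with $v_S=w$ and $\|v_{S^c}\|_1\le(1+\eta)\rho\sqrt s\,\|w\|_2$.*

*Proof.* Fix a small $\eta>0$. Let $T$ be the set of unit vectors with $\|v_{S^c}\|_1\le(1-\eta)\rho\sqrt s$. For $v\in T$,
$$\langle g,v\rangle\le\|g_S\|_2+\sqrt{2L}\,\|v_{S^c}\|_1+\Big(\sum_{i\notin S}(|g_i|-\sqrt{2L})_+^2\Big)^{1/2}.$$
Each summand has expectation at most $2e^{-L}=2s/n$. Hence $\mathbb E\max_T\langle g,v\rangle\le(1-\eta+o(1))\sqrt m$. Gordon's inequality [8] gives
$$\mathbb E\min_{v\in T}\|Av\|_2\ge\sqrt{m-1}-\mathbb E\max_{v\in T}\langle g,v\rangle.$$
The minimum is a $1$-Lipschitz function of $A$, so Gaussian concentration gives (N1).

Next, let $B=A_{S^c}$, $N=n-s$, $\theta=(1-\eta)\sqrt{2L}$, and $p=\mathbb P\{|g_1|\ge\theta+1\}$. For large $L$ we have $p\ge e^{-(1-\eta)L}$, so $pN\ge se^{\eta L}/2$. For a fixed unit vector $\lambda$, Chernoff's bound shows that at least $pN/2$ entries of $B^{\rm T}\lambda$ have magnitude at least $\theta+1$, except with probability $e^{-pN/8}$. The unit sphere of $\mathbb R^m$ has a $(\sqrt p/5)$-net of size $e^{O(sL^2)}$. With high probability, the property therefore holds on the whole net, and also $\|B\|\le3\sqrt N$.

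Passing from a unit vector to its nearest net point changes at most $9pN/25<pN/2$ entries by more than $1$. Thus $\|B^{\rm T}\lambda\|_\infty\ge\theta\|\lambda\|_2$ for all $\lambda$. By duality, $Bz=-Aw$ has a solution with $\|z\|_1\le\|Aw\|_2/\theta$. Also, $\|A_S\|\le(1+o(1))\sqrt m$ with high probability. Letting $\eta\to0$ slowly completes the proof. $\square$

By the lemma, BP succeeds for $\rho>1$ and fails for $\rho<1$. Together with Section 2.2, this recovers the known relation $m_{\rm BP}\sim2sL$. The saving factor at rate $\rho$ is thus $1/\rho^2$.

In the proofs below, we rescale and change signs so that $\alpha=1$ and $\bar x=u\ge0$. We use the normalized quantities
$$|x|_1=\frac{\|x\|_1}s,\qquad|x|_2=\frac{\|x\|_2}{\sqrt s},\qquad(x,z)=\frac{\langle x,z\rangle}s,\qquad R(x)=|x|_1-\frac12|x|_2^2.$$
For a function $f$, the vector $f(u)$ has entries $f(u_i)$ on $S$ and zero elsewhere. This applies in particular to $1-u$. In this notation, (N1) reads $|v_{S^c}|_1\ge(\rho-o(1))|v|_2$. Combining (N1) and (N2), the extension of $w$ satisfies
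$$|v_{S^c}|_1\le(\rho+o(1))|w|_2,\qquad|v_{S^c}|_2\le o(1)|w|_2.\tag{4.1}$$

All further arguments are deterministic. To prove that an assertion holds with high probability, it suffices to rule out an infinite subsequence of counterexamples that satisfy (N1) and (N2).

### 4.2 The solution of one subproblem

For a continuous function $Y:[0,c]\to(-\infty,1]$, define
$$\Lambda_Y(t):=\mathbb E\min\{U/t,Y(U)\}^2\quad(t>0),\qquad\Lambda_Y(0):=\mathbb EY(U)^2.$$
This function is continuous and nonincreasing, and it tends to $\mathbb EY_-(U)^2$ as $t\to\infty$.

**Lemma 4.2.** *Consider a sequence with rate $\rho$ and profile $\mu$ that satisfies (N1) and (N2). Suppose that $\mathbb EY_-(U)^2<\rho^2$ and $|\xi-(1-Y)(u)|_2\to0$. Then $F(x)=|x|_1-(\xi,x)$ eventually attains its minimum on $\Omega$, and:*

*(a) If $\Lambda_Y(0)<\rho^2$, then $u$ is eventually the only minimizer.*

*(b) Otherwise, every sequence of minimizers has a subsequence along which*
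$$|x-(u-tY(u))_+|_2\to0,\qquad|x-u|_2\to\rho t,\qquad|x_{S^c}|_1\to\rho^2t,$$
*for some $t\ge0$ with $\Lambda_Y(t)=\rho^2$.*

*Proof.* Write $y=Y(u)$ and $x=u+v$ with $v\in\ker A$. By (N1),
$$F(u+v)-F(u)\ge(\rho-|y|_2-o(1))|v|_2,$$
which proves (a).

For (b), choose $t_0\ge0$ with $\Lambda_Y(t_0)=\rho^2$. Put $W(\omega)=\min\{\omega/t_0,Y(\omega)\}$ if $t_0>0$, and $W=Y$ if $t_0=0$. Let $w=W(u)$, so that $|w|_2\to\rho$. The vector $u-t_0w$ is nonnegative, and $w=y$ on its support. Extending $-t_0w$ by (4.1) gives $\hat x\in\Omega$ with
$$F(\hat x)\le(w,u-t_0w)+t_0\rho^2+o(1)=(w,u)+o(1).$$
For $i\in S$ we have the identity
$$|x_i|-(1-y_i)x_i=w_ix_i+(y_i-w_i)(x_i)_++(2-y_i+w_i)(x_i)_-,$$
in which $y_i-w_i\ge0$ and $2-y_i+w_i\ge1$. Hence, with $\sigma=|v|_2/\rho$ and uniformly on $\Omega$,
$$F(x)\ge(w,u)+\big[\rho|v|_2+(w,v)\big]+(y-w,x_+)+|(x_S)_-|_1-o(1+\sigma).$$

Suppose that $F(x)\le F(\hat x)$. The bracket is at least $-o(\sigma)$, and the next two terms are nonnegative. All three are therefore $o(1+\sigma)$. Since
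$$|v+\sigma w|_2^2=2\sigma\big[\rho|v|_2+(w,v)\big]+o(\sigma^2),$$
we obtain $|x-(u-\sigma w)|_2=o(1+\sigma)$, and then
$$\big(y-w,(u-\sigma w)_+\big)+|(u-\sigma w)_-|_1=o(1+\sigma).\tag{4.2}$$
If $\sigma\to\infty$ along a subsequence, dividing (4.2) by $\sigma$ gives $W(U)\le0$ almost surely. Then $W(U)=Y(U)$ and $\mathbb EY_-(U)^2=\rho^2$, a contradiction. So these sublevel sets are eventually uniformly bounded, and minimizers exist.

Take a subsequence of minimizers with $\sigma\to t$. By (4.2), almost surely $U\ge tW(U)$, with equality where $W(U)<Y(U)$. Thus $W(U)=\min\{U/t,Y(U)\}$ if $t>0$. If $t=0$, then $W(U)=Y(U)$, because $U>0$. In both cases $\Lambda_Y(t)=\rho^2$ and $U-tW(U)=(U-tY(U))_+$. This gives the first two limits.

Finally, replacing $v$ by the extension of $v_S$ changes $(\xi,x)$ by $o(1)$. Minimality and (4.1) give $|x_{S^c}|_1\le\rho^2t+o(1)$, and (N1) gives the reverse inequality. $\square$

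The vector $\xi$ may depend on $A$ in any way. The lemma can therefore be iterated without fresh measurements.

### 4.3 On the sharpness of the lower bound

**Theorem 4.1 (sharpness).** *Let $0<a\le4/3$ and $\epsilon>0$. There is a sequence with $\alpha\|\bar x\|_2=a\sqrt s$ and $m\le(1+\epsilon)\kappa(a)m_{\rm BP}$ for which, with high probability, $\bar x$ is a strict local minimizer of $\mathcal R_\alpha$ on $\Omega$ and has a smaller penalty than every BP solution.*

*Proof.* Let $r=\sqrt{\kappa(a)}$, so that $r^2+2ar=1$, and put $\nu=ar+a^2/2$. The assumption $a\le4/3$ gives $\nu\le a$. Choose $h$ with $a^2/\nu<h<a/r$, and set $h_0=(h\nu-a^2)/(h-\nu)\in(0,\nu]$. Let $\mu$ be the law on $\{h_0,h\}$ with mean $\nu$. Then
$$\mathbb EU^2=a^2,\qquad\mathbb E(1-U)^2=r^2,\qquad\mathbb E(U-U^2/2)=ar.$$
Take a sequence with this profile and with $|u|_2=a$. Choose its rate so that $r<\rho<a/h$ and $\rho^2<(1+\epsilon)r^2$. For $v\in\ker A$, (N1) gives
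$$R(u+v)-R(u)\ge(\rho-r-o(1))|v|_2-\tfrac12|v|_2^2,$$
so $u$ is a strict local minimizer.

Now apply Lemma 4.2 with $Y=1$. Since $\Lambda_1(h)=a^2/h^2>\rho^2$, the only root of $\Lambda_1(t)=\rho^2$ is $t=a/\rho>h$. Hence $|x^{\rm BP}|_2\to0$ and $R(x^{\rm BP})\to\rho a$, whereas $R(u)\to ra<\rho a$. $\square$

For $a=4/3$, the profile is a point mass. Thus the factor $9$ is attained by signals whose nonzero entries all have magnitude $4/(3\alpha)$.

## 5 Computational aspects: the DCA-springback

An admissible signal may be out of reach of the algorithm. In this section, we identify the obstruction when $\alpha\|\bar x\|_\infty\le1$, that is, when all amplitudes lie on the increasing part of the scalar penalty.

### 5.1 A barrier around the signal

For $0<t\le1$ and $0\le\omega\le1$, define
$$e(\omega,t):=\min_{z\in\mathbb R}\Big\{\frac{(z-\omega)^2}{2t}+|z|-\frac{z^2}2\Big\}.$$
For $t<1$, the minimizer is the springback threshold $(\omega-t)_+/(1-t)$ of [3, Proposition 2.1]. For $\omega\le t\le1$, we have $e(\omega,t)=\omega^2/(2t)$.

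**Lemma 5.1.** *Consider a sequence with rate $\rho$ that satisfies (N1), (N2), and $\|u\|_\infty\le c\le1$.*

*(a) For $0<t\le1$, every $x\in\Omega$ with $|x-u|_2=\rho t$ satisfies*
$$R(x)\ge\frac{\rho^2t}2+\frac1s\sum_{i\in S}e(u_i,t)-o(1).$$

*(b) If $|u|_2\to a>c\rho$, then eventually $|x^k-u|_2>c\rho$ for all $k\ge1$ simultaneously.*

*Proof.* In (a), (N1) gives
$$|x_{S^c}|_1\ge\rho^2t-o(1)=\frac{\rho^2t}2+\frac{|x-u|_2^2}{2t}-o(1).$$
Insert this into $R(x)$ and minimize each coordinate separately. The coordinates outside $S$ contribute $\frac12(1/t-1)|x_{S^c}|_2^2\ge0$, so (a) follows.

For (b), extend $-u$ by (4.1) to obtain a feasible point supported on $S^c$. By Proposition 2.1,
$$R\le|x^1|_1\le\rho|u|_2+o(1)\quad\text{on the polygonal path through }x^1,x^2,\dots\tag{5.1}$$
By (a) with $t=c$, every feasible point on the sphere $|x-u|_2=c\rho$ satisfies
$$R(x)\ge\rho a+\frac{(a-c\rho)^2}{2c}-o(1).$$
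So the path avoids this sphere.

It remains to show that the path starts outside. Suppose that $D=|x^1-u|_2\le c\rho$. We have $|x^1_S|_1\ge(u,x^1)/c\ge a(a-D)/c-o(1)$. Then (N1) gives
$$|x^1|_1\ge\frac{a(a-D)}c+\rho D-o(1)\ge\rho a+\frac{(a-c\rho)^2}c-o(1),$$
which contradicts (5.1). $\square$

### 5.2 The necessary number of measurements

**Theorem 5.1 (lower bound for any number of iterations).** *Fix $0<c\le1$ and $\epsilon>0$. Suppose that $s\to\infty$, $s/n\to0$, and*
$$m\le\frac{1-\epsilon}{1+2c}\,m_{\rm BP}.$$
*Then, with high probability, there is no $\alpha$ with $\alpha\|\bar x\|_\infty\le c$ for which the DCA-springback recovers $\bar x$.*

*Proof.* Passing to a subsequence, assume that $m/m_{\rm BP}\to\rho^2<1/(1+2c)$. If $\rho=0$, Theorem 3.1 applies. Otherwise, take a subsequence of successful runs that satisfy (N1) and (N2), with $|u|_2\to a$.

Lemma 5.1(b) gives $a\le c\rho$. The bound (5.1) does not depend on the size of $a$, so it gives $R(u)\le c\rho^2+o(1)$.

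Let $v$ be the extension of $-(1-u)$. By (A1), the derivative in the direction $v$ is nonnegative, so $|1-u|_2^2\le|v_{S^c}|_1$. By (4.1), $|1-u|_2\le\rho+o(1)$. The identity (1.2) now yields
$$1=|1-u|_2^2+2R(u)\le(1+2c)\rho^2+o(1),$$
a contradiction. $\square$

**Remark 5.1 (other penalties).** The same bound holds for the DCA of [14] applied to $P(x)=\sum_i\phi(|x_i|)$, where $\phi$ is concave and $C^1$, $\phi(0)=0$, and $1-\alpha\omega\le\phi'(\omega)\le1$. Indeed, $P$ has the descent property of Proposition 2.1 and $\mathcal R_\alpha\le P\le\|\cdot\|_1$, so (5.1) persists. Stationarity gives $|\phi'(u)|_2\le\rho+o(1)$, and $\phi'(u)\ge1-u\ge0$.

### 5.3 The exact threshold

For a profile $\mu$, define
$$G(t):=\mathbb E\min\Big\{\frac Ut,\frac{1-U}{1-t}\Big\}^2\quad(0<t<1),\qquad G(0):=\mathbb E(1-U)^2,\qquad G(1):=\mathbb EU^2.$$
The function $G$ is continuous on $[0,1)$ and locally Lipschitz on $(0,1)$.

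An *orbit* is a sequence of functions on $[0,c]$ given by
$$Y_0=1,\qquad Y_{k+1}(\omega)=\min\{1,\ 1-\omega+t_{k+1}Y_k(\omega)\}.\tag{5.2}$$
If $\Lambda_{Y_k}(0)<\rho^2$, we set $t_{k+1}=0$ and say that the orbit *terminates*. Otherwise, $t_{k+1}$ is any root of $\Lambda_{Y_k}(t)=\rho^2$. This recursion plays the role that state evolution plays for message passing [6, 11].

Note that $Y_k(\omega)\ge0$ for $\omega\le1$. Suppose that every orbit satisfies $\mathbb E(Y_k)_-(U)^2<\rho^2$ at each step, which is automatic when $c\le1$. By Lemma 4.2 and a diagonal argument, every sequence of runs has a subsequence that *follows* an orbit, meaning that
$$|x^k-(1-Y_k)(u)|_2\to0\qquad\text{for each fixed }k.$$

**Lemma 5.2.** *If an orbit never terminates and $\bar t:=\limsup t_k<1$, then*
$$\limsup_{k\to\infty}|Y_k(\omega)|\le\frac{|1-\omega|}{1-\bar t}\qquad\text{and}\qquad G(\bar t)\ge\rho^2.$$

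*Proof.* For each $\tau\in(\bar t,1)$, eventually $|Y_{k+1}(\omega)|\le|1-\omega|+\tau|Y_k(\omega)|$. This gives the first assertion and a uniform bound on the $Y_k$.

Now apply the reverse Fatou lemma to $\rho^2=\Lambda_{Y_k}(t_{k+1})$ along a subsequence with $t_{k+1}\to\bar t$. For $\omega\le1$, use $Y_k(\omega)\ge0$. For $\omega>1$, bound the integrand by $Y_k(\omega)^2$. In both cases, its upper limit is at most the integrand of $G(\bar t)$. $\square$

**Theorem 5.2 (phase transition).** *Consider a sequence with rate $\rho$ and profile $\mu$ on $(0,1]$, and let*
$$\Theta(\mu):=\sup_{0\le t\le1}G(t).$$

*(i) If $\rho^2>\Theta(\mu)$, there is a constant $K$ such that, with high probability, $x^k=\bar x$ for all $k\ge K$.*

*(ii) If $\rho^2<\Theta(\mu)$, there is $d>0$ such that, for every fixed $K$, with high probability $\|x^k-\bar x\|_2\ge d\|\bar x\|_2$ for $1\le k\le K$.*

*(iii) For Lebesgue-almost every $\rho^2<\Theta(\mu)$, there is $d>0$ such that, with high probability, this error bound holds for all $k\ge1$ simultaneously.*

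*Proof.* Since $Y_k\ge0$, we have $\Lambda_{Y_k}(t)\le G(1)/t^2$. Hence every orbit satisfies
$$t_k\le\sqrt{G(1)}/\rho.\tag{5.3}$$

(i) By (5.3) and Lemma 5.2, every orbit terminates. If no constant $K$ works, choose a subsequence whose $j$th run violates the assertion with $K=j$. A further subsequence follows an orbit, which terminates at some step $k$. By Lemma 4.2(a), eventually $x^{k+1}=u$. Since $G(0)<\rho^2$, the same lemma with $Y(\omega)=1-\omega$ shows that all later iterates equal $u$. This is a contradiction.

(ii) If $G(1)>\rho^2$, Lemma 5.1(b) with $c=1$ proves both (ii) and (iii). Otherwise, choose $t\in(0,1)$ with $G(t)>\rho^2$, and put
$$Z_t(\omega)=\min\Big\{1,\frac{1-\omega}{1-t}\Big\}.$$
Then $\Lambda_{Z_t}(t)=G(t)$, and $Z_t$ is fixed by (5.2) when $t_{k+1}=t$. If $Y_k\ge Z_t$, then $\Lambda_{Y_k}(t)>\rho^2$. This forces $t_{k+1}>t$, and hence $Y_{k+1}\ge Z_t$. By induction, no orbit terminates, and
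$$t_k>t,\qquad Y_k\ge Z_t\qquad(k\ge1).\tag{5.4}$$
Along a subsequence that follows an orbit, $|x^k-u|_2\to\rho t_k>\rho t$. Since $|u|_2\le1$, this proves (ii) with $d=\rho t$.

(iii) We may assume $G(1)<\rho^2<\Theta(\mu)$. A locally Lipschitz function of one variable maps the set where its derivative vanishes or does not exist to a null set. We exclude these values of $G$ from the possible values of $\rho^2$.

Let $t_*$ be the largest root of $G=\rho^2$ in $(0,1)$. It exists because $G(t)\le G(1)/t^2<\rho^2$ near $t=1$. Then $G<\rho^2$ on $(t_*,1)$ and $G'(t_*)<0$. So $G>\rho^2$ on some interval $[t',t_*)$ with $t'>0$. By (5.4), every orbit has $t_k\ge t_*$ and $Y_k\ge Z_{t_*}$. By (5.3) and Lemma 5.2, it follows that $t_k\to t_*$ and $Y_k\to Z_{t_*}$ pointwise.

Define $H(t)=\rho^2t/2+\mathbb Ee(U,t)$. The minimizer in $e(\omega,t)$ is $1-Z_t(\omega)$. Substituting it, and differentiating the minimum with respect to $t$, we find
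$$H(t)=\frac t2\big(\rho^2+G(t)\big)+\frac12\mathbb E\big[1-Z_t(U)^2\big],\qquad H'(t)=\frac{\rho^2-G(t)}2.$$
In particular, $H(t')>H(t_*)$.

Along a subsequence that follows an orbit, Lemma 4.2(b) gives
$$R(x^k)\to\rho^2t_k+\frac12\mathbb E\big[1-Y_k(U)^2\big].$$
The right-hand side tends to $H(t_*)$ as $k\to\infty$. Fix $k_0$ for which it is less than $H(t')$. The iterates $x^1,\dots,x^{k_0}$ eventually lie outside the sphere $|x-u|_2=\rho t'$. By Lemma 5.1(a), $R\ge H(t')-o(1)$ at the feasible points of that sphere. By Proposition 2.1, the path after $x^{k_0}$ cannot reach it. This proves (iii) with $d=\rho t'$. $\square$

## 6 Examples

### 6.1 The best and the worst amplitudes

**Corollary 6.1.** *For $0<c\le1$, let $\mu_c$ have density $3/(1+2c)$ on $(0,c)$ and an atom of mass $(1-c)/(1+2c)$ at $c$. Then $\Theta(\mu_c)=1/(1+2c)$. Hence Theorem 5.1 is sharp for every $c$, and the DCA-springback attains the bound of Theorem 3.1 for every $a\le1/\sqrt3$.*

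*Proof.* For $0\le t<c$, integration gives
$$(1+2c)G(t)=t+\frac{(1-t)^3-(1-c)^3}{(1-t)^2}+\frac{(1-c)^3}{(1-t)^2}=1.$$
For $t\ge c$, we have $(1+2c)G(t)=c^2/t^2\le1$. Now apply Theorem 5.2(i). For the last assertion, note that $a=(\mathbb EU^2)^{1/2}=c/\sqrt{1+2c}$ ranges over $(0,1/\sqrt3]$ and satisfies $\kappa(a)=1/(1+2c)$. $\square$

For $c=1$, the amplitudes are uniform on $(0,1/\alpha)$, and the threshold is $\frac23s\log(n/s)$ measurements.

At the other extreme, suppose that all nonzero entries have magnitude $c/\alpha$ with $c\le1$. Lemma 5.1(b) shows that the DCA-springback fails for every $\rho<1$, so it saves nothing to leading order. A similar absence of improvement for constant magnitudes was noted for two-step reweighting in [9].

### 6.2 Amplitudes beyond the turning point

The ceiling of $3$ does not extend to all $\alpha$.

**Proposition 6.1.** *Let $\mu$ have density $90/91$ on $(0,0.9)$ and an atom of mass $10/91$ at $1.05$. For every sequence with this profile and $\rho^2>30/91$, the DCA-springback recovers $\bar x$ with high probability.*

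*Proof.* Direct calculation gives
$$91\,G(t)=30-\frac{0.005}{(1-t)^2}\quad(0\le t\le0.9),\qquad91\,\Lambda_1(1.05)=10+\frac{30\cdot0.9^3}{1.05^2}<30.$$
Fix $\tau\in(1,1.05)$ with $\Lambda_1(\tau)<\rho^2$. For an orbit, put $y_k=Y_k(1.05)$, so that $y_0=1$.

If $1/2<y_k\le1$, then $\Lambda_{Y_k}(\tau)\le\Lambda_1(\tau)$. Hence $t_{k+1}<\tau$ and $-0.05\le y_{k+1}\le y_k-(1.05-\tau)$. So $y_k$ enters $[-1/2,1/2]$ after finitely many steps.

If $|y_k|\le1/2$, then $91\,\Lambda_{Y_k}(0.9)\le27+2.5<30$. Hence $t_{k+1}<0.9$ and $|y_{k+1}|\le0.05+0.45=1/2$.

It follows that $\mathbb E(Y_k)_-(U)^2\le2.5/91<\rho^2$ throughout, and that $\limsup t_k\le0.9$. By Lemma 5.2, every orbit terminates. Since $G(0)<\rho^2$, the proof of Theorem 5.2(i) applies. $\square$

### 6.3 Comparison with the MCP

The MCP with parameter $1/\alpha$ agrees with the scalar springback penalty up to $1/\alpha$ and is constant afterwards. Its DCA is (1.1) with each entry of $\alpha x^k$ clipped to $[-1,1]$. The two penalties performed similarly in the experiments of [3], but their best possible savings are very different. Our example uses the familiar benefit of rapidly decaying amplitudes [12].

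**Proposition 6.2.** *Let $\mu$ be uniform on $\{2,4,\dots,2^J\}$. For every sequence with this profile and $\rho^2=3/J$, the DCA for the MCP recovers $\bar x$ with high probability.*

*Proof.* Clipping is $1$-Lipschitz, so Lemma 4.2 applies at each step. Along subsequences, $x^k$ is approximated by $X_k(u)$, where
$$X_0=0,\qquad Y_k=(1-X_k)_+,\qquad X_{k+1}(\omega)=(\omega-t_{k+1}Y_k(\omega))_+,$$
and $t_{k+1}$ is determined from $Y_k$ as before.

Suppose that $Y_k$ vanishes at all atoms larger than $2^j$, where $j\ge1$. Then
$$\Lambda_{Y_k}(2^{j-1})\le\frac1J\Big(1+\sum_{i\ge0}4^{-i}\Big)=\frac7{3J}<\rho^2.$$
Hence $t_{k+1}<2^{j-1}$, and $X_{k+1}\ge1$ at all atoms of size at least $2^j$. By induction, $Y_J(U)=0$ almost surely. Lemma 4.2(a) then gives $x^{J+1}=u$. Applied with $Y(\omega)=(1-\omega)_+$, it also shows that the iterates stay at $u$. $\square$

The saving factor $J/3$ is arbitrarily large. For $J>27$, Theorem 3.1 shows that, with high probability, no springback parameter makes these signals admissible with the same measurements.

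## 7 Conclusion

For noise-free Gaussian measurements, the springback-penalized model saves at most a factor of $9$ over BP, in the sense of Definition 2.1, and this constant is sharp. For very sparse signals with $\alpha\|\bar x\|_\infty\le c\le1$, the sharp factor for the DCA-springback started at the origin is $1+2c$. Both limits come from the identity (1.2), which holds because the penalty is a single parabola at all amplitudes.

Two questions remain open. For unrestricted $\alpha$, we have only located the best factor of the algorithm between $91/30$ and $9$. We also do not know whether the exceptional null set in Theorem 5.2(iii) can be removed.

## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, *Living on the edge: Phase transitions in convex programs with random data*, Information and Inference, 3 (2014), pp. 224–294.

[2] D. Amelunxen, M. Lotz, and J. Walvin, *Effective condition number bounds for convex regularization*, arXiv:1707.01775.

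[3] C. An, H.-N. Wu, and X. Yuan, *The springback penalty for robust signal recovery*, Applied and Computational Harmonic Analysis, 61 (2022), pp. 319–346.

[4] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, *The convex geometry of linear inverse problems*, Foundations of Computational Mathematics, 12 (2012), pp. 805–849.

[5] L. Chen and Y. Gu, *The convergence guarantees of a non-convex approach for sparse recovery*, arXiv:1211.7089.

[6] D. L. Donoho, I. Johnstone, and A. Montanari, *Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising*, IEEE Transactions on Information Theory, 59 (2013), pp. 3396–3433.

[7] D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, Journal of the American Mathematical Society, 22 (2009), pp. 1–53.

[8] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, in Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1317, Springer, 1988, pp. 84–106.

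[9] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, *Improved sparse recovery thresholds with two-step reweighted $\ell_1$ minimization*, arXiv:1004.0402.

[10] A. Sakata and T. Obuchi, *Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control*, arXiv:1902.07436.

[11] K. Takeuchi, *Generalized approximate message-passing for compressed sensing with sublinear sparsity*, arXiv:2409.06320.

[12] Y. Wang and W. Yin, *Sparse signal reconstruction via iterative support detection*, SIAM Journal on Imaging Sciences, 3 (2010), pp. 462–491.

[13] P. Wojtaszczyk, *Stability and instance optimality for Gaussian measurements in compressed sensing*, Foundations of Computational Mathematics, 10 (2010), pp. 1–13.

[14] P. Yin and J. Xin, *Iterative $\ell_1$ minimization for non-convex compressed sensing*, arXiv:1604.07924.

[15] C.-H. Zhang, *Nearly unbiased variable selection under minimax concave penalty*, The Annals of Statistics, 38 (2010), pp. 894–942.
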